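# A Sharp Memory Threshold for Approximate and Memory-Sharing Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The activation memory of backpropagation (BP) can be reduced by approximating derivatives, or by recovering what a layer needs from its output. We determine how far these ideas, or any others, can go when the weights are read once forward and once backward. We study wide post-norm residual networks with Gaussian weights, a smooth activation such as GELU or SiLU, and branch gain at most one. Their activation memory has a sharp threshold of $\log_2 s$ bits per residual coordinate per block, where $s$ is the number by which the normalization layer divides. Above the threshold, a forward pass of any fixed precision can be reversed bit for bit, and the gradient can be computed to any fixed accuracy. Below it, the output of every algorithm has a cosine with the gradient that is exponentially small in the depth. To leading order, approximating the gradient therefore saves no memory. At the standard BERT initialization the threshold is about $0.089$ bits. We also show that a residual branch with a Gaussian output projection and arbitrary features, including causal attention, can be inverted exactly from logarithmically many bits per token.

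## 1. Introduction

Stored activations take up much of the memory used in fine-tuning. Yang et al. (2024) reduce this cost by modifying the backward pass in two ways. Their Approximate Backpropagation (Approx-BP) replaces the derivative of GELU or SiLU by a 2-bit step function. Their Memory-Sharing Backpropagation (MS-BP) computes the Jacobian of a normalization layer from its output and one scalar. They prove an error bound for the first method and a sufficient condition for the second, and they show that SiLU violates this condition.

These results, like the other methods we know of, exhibit a saving without saying how much more is possible. ***How many bits must the forward pass leave for the backward pass, and how much does this number fall if an approximate gradient is acceptable?***

We answer both questions for wide random residual networks of width $d$ and depth $L$. The backward pass may compute anything from the saved bits and the weights of the block it is visiting. One might expect a gradual trade-off between memory and accuracy. Instead there is a threshold, at $dL\log_2 s$ bits to leading order. Normalization destroys this amount of information, and the rest of the block is almost free to reverse.

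The paper makes three contributions.

- We prove that every backward pass with $O(d)$ bits of memory is dominated by an instance of Approx-BP. From this we derive a lower bound that holds even for gradient estimates with very small cosine.
- We extend MS-BP from single layers to whole residual branches. One inverter uses $O(\log d)$ bits and works for arbitrary features. A second uses an arbitrarily small number of bits per coordinate and a constant number of branch evaluations.
- We show that the two bounds meet, and we give the threshold in closed form.

## 2. Related Work

### 2.1. Activation Recomputation

Checkpointing stores some activations and recomputes the others (Griewank, 1992; Chen et al., 2016). Binomial schedules are optimal among methods that store and recompute whole states (Griewank & Walther, 2000). That theory does not cover coded states or approximate gradients.

Our lower bound covers both, together with recomputation inside segments of any fixed length.

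### 2.2. Activation Quantization and Approximation

ActNN (Chen et al., 2021) and Mesa (Pan et al., 2021) store low-precision activations. Few-Bit Backward (Novikov et al., 2023) and ReGELU2 (Yang et al., 2024) store low-precision derivatives. Wei et al. (2026) study when compression leaves the gradient unbiased.

These works analyze particular kinds of compressors. We bound the performance of all of them, including joint codes across neurons and layers.

### 2.3. Reversible Computation

Reversible networks change the architecture (Gomez et al., 2017), or make the branch a contraction and invert it by iteration (Behrmann et al., 2019). Zhang et al. (2024) reverse transformers exactly with one bit per activation, using a modified forward pass in training. Novikov & Oseledets (2024) invert GELU and SiLU with one bit per neuron.

The principle of saving only the destroyed information goes back to Landauer (1961) and Bennett (1973). Maclaurin et al. (2015) implement it for scalar multiplication, and MacKay et al. (2018) and Sander et al. (2021) apply their device to networks. Its link with volume contraction is familiar from dynamics (Ruelle, 1996) and from compression with flows (Ho et al., 2019).

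We use the device of Maclaurin et al. for normalization. The new steps are the inversion of an unmodified, non-contractive branch at negligible memory cost, and the converse: an algorithm that only wants a rough gradient must still pay for reversal.

## 3. Preliminary

### 3.1. Network

For $x,y\in\mathbb R^n$, write $(x,y)=\langle x,y\rangle/n$ and $|x|=\|x\|/\sqrt n$. Let $N(y)=y/|y|$ be RMSNorm, let $\mathbb S=\{z\in\mathbb R^d:|z|=1\}$, and let $G$ be a standard normal variable. A block with parameters $\theta=(W,V,b)$ computes
$$F_\theta(z)=V\sigma(Wz)+b,\qquad f_\theta(z)=N\big(z+F_\theta(z)\big).$$
We assume the following throughout.

**A1.** The hidden width is $m=\mu d$ for an integer $\mu\ge2$. The entries of $W\in\mathbb R^{m\times d}$, $V\in\mathbb R^{d\times m}$ and $b\in\mathbb R^d$ are independent centered Gaussians with variances $1/d$, $1/m$ and $\beta^2\ge0$. The blocks $\theta_1,\dots,\theta_L$ are independent.

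**A2.** The activation $\sigma$ is $C^2$, the constant $\Gamma=\sup|\sigma'|$ is finite, and $\sigma''$ is bounded with finitely many zeros.

Other weight scales are absorbed into $\sigma$. Rescalings of GELU, SiLU, softplus and tanh satisfy A2. Define
$$s^2=1+\mathbb E\sigma(G)^2+\beta^2,\qquad \gamma^2=\mathbb E\sigma'(G)^2,\qquad \chi=\frac{1+\gamma^2}{s^2},\qquad R^*=\log_2s .$$
Here $s$ is the limiting divisor in the normalization, $\gamma$ is the branch gain, and $\chi$ is the growth of the squared gradient norm per block.

Fix an input $z^0=x\in\mathbb S$ and an independent output gradient $v\sim\mathcal N(0,I_d)$. Along activations $z^1,\dots,z^L\in\mathbb S$, regular BP computes
$$g^L=v,\qquad g^{l-1}=Df_{\theta_l}(z^{l-1})^\top g^l,\qquad g=g^0 .$$
The activations are *$\eta$-faithful* if $|z^l-f_{\theta_l}(z^{l-1})|\le\eta$ for all $l$. Thus $\eta$ is the rounding precision, and $\eta=0$ gives the unrounded network.

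The abbreviation "w.h.p." and the symbols $o(\cdot)$, $O(\cdot)$, $o_P(\cdot)$ refer to $d\to\infty$ with everything else fixed. Unless stated otherwise, $C$ depends only on $\sigma,\beta,\mu$.

### 3.2. Activation Memory

A *two-pass algorithm with $B$ bits* reads
$$\theta_1,\dots,\theta_L,\ v,\ \theta_L,\dots,\theta_1$$
in this order and keeps at most $B$ bits between consecutive reads. Its computation is unrestricted, and it has free access to $x$ and to a random seed. It outputs $z^l\in\mathbb S$ on first reading $\theta_l$, and an estimate $\hat g$ of $g$ at the end. We set $\cos(0,g)=0$.

This model includes Approx-BP, MS-BP, activation quantization, and checkpointing at every block. Our lower bounds use the memory limit only from the moment just before $v$ is read. They therefore also cover a forward pass in exact arithmetic.

## 4. The Memory Threshold

**Theorem 4.1.** *Assume A1 and A2.*

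1. *Let $\gamma\le1$ and $0\le R<R^*$. There are $c,\eta_0,L_0>0$ such that, for $L\ge L_0$, every two-pass algorithm with $B\le RdL$ satisfies*
$$\mathbb P\big(\text{the activations are }\eta_0\text{-faithful and }|\cos(\hat g,g)|>e^{-cL}\big)\to0 .$$
2. *For all $L$ and $\eta,\varepsilon\in(0,1)$ there is a two-pass algorithm with*
$$B\le dL(R^*+C\eta)+d\log_2(1/\eta)+Cd\log(2L/\varepsilon)$$
*that w.h.p. is $\eta$-faithful, recovers every $z^l$ exactly in the backward pass, and computes every $g^l$ with relative error at most $\varepsilon$.*
3. *Let $\Gamma<1$ and let $K\ge2$ be an integer. With $Cd(K+LK^{-1/3}\log K)$ further bits, the algorithm in part 2 needs only $C(K+\log(1/\eta))$ evaluations of $F_{\theta_l}$ per block, and runs in polynomial time.*

Any rate above $R^*$ thus gives any fixed accuracy at large depth. Any rate below $R^*$ gives exponentially small correlation. The lower bound holds for the input gradient alone, while the upper bound supplies the vectors from which all parameter gradients are formed.

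One may also ask for the gradient of the unrounded network.

**Corollary 4.2.** *The gradient of the unrounded network can be computed w.h.p. with relative error $\varepsilon$ using*
$$B\le \tfrac12dL\log_2\max\{s^2,\,1+\gamma^2\}+Cd\log(2L/\varepsilon).$$
*Hence, if $\gamma\le1$ and gradients do not explode ($\chi\le1$), its threshold is also exactly $R^*$.*

Recomputation over several blocks does not lower the threshold.

**Proposition 4.3.** *Fix $w\ge1$ and let $w$ divide $L$. Part 1 of Theorem 4.1 remains true, with constants depending on $w$, if the backward pass reads the blocks in groups of $w$ at a time.*

Sections 5 and 6 give the ingredients. All proofs are in the appendix.

## 5. Approximate Backpropagation

### 5.1. Accuracy of Approx-BP

Let $p^l=\sigma'(W_lz^{l-1})$ be the true derivatives in block $l$. For surrogate derivatives $a=(a^1,\dots,a^L)$, put
$$A_l(a^l)=I+V_l\,\mathrm{diag}(a^l)\,W_l,\qquad P(a)=A_L(a^L)\cdots A_1(a^1).$$
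Up to scale and a negligible error, Approx-BP returns $P(a)^\top v$. The next lemma allows the surrogates to depend on the weights in any way.

**Lemma 5.1.** *Uniformly over $a,a'$ with entries in a fixed bounded interval,*
$$\frac1d\langle P(a),P(a')\rangle_F=\prod_{l=1}^L\big(1+(a^l,a'^l)\big)+o_P(1).\tag{1}$$
*If $a,a'$ are random and $(a,a',\theta)$ is independent of $v$, then $(P(a)^\top v,P(a')^\top v)$ has the same expansion. Moreover, $|s^Lg-P(p)^\top v|=o_P(1)$.*

For a bounded elementwise surrogate $\tilde\sigma'$, such as ReGELU2, the lemma gives
$$\cos^2(\hat g,g)\to\left[\frac{(1+\mathbb E\,\sigma'(G)\tilde\sigma'(G))^2}{(1+\gamma^2)(1+\mathbb E\,\tilde\sigma'(G)^2)}\right]^L .$$
This decays exponentially unless $\tilde\sigma'=\sigma'$ almost everywhere. Vector quantization at a fixed rate cannot keep the cosine bounded below either, if the decoder ignores the weights.

**Corollary 5.2.** *Suppose $\hat g=P(a)^\top v$, where the forward pass selects $a$ from a codebook of $2^{rmL}$ points of $[-\Gamma,\Gamma]^{mL}$ that does not depend on the weights. Achieving a fixed positive cosine with non-vanishing probability requires $r\ge(\frac12-o_L(1))\log_2L$. Scalar quantization achieves any fixed cosine below one with $\frac12\log_2L$ plus a constant number of bits.*

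### 5.2. Reduction of Every Backward Pass to Approx-BP

A general algorithm need not propagate one gradient vector. It could carry sketches of the weights, or postpone a correction until it has seen earlier blocks. Neither helps.

**Theorem 5.3.** *Consider a deterministic two-pass algorithm with $B=O(d)$, normalized so that $|\hat g|\le1$. There is a random variable $M$ with at most $2^{B+o(d)}$ values, with $(M,\theta)$ independent of $v$, for which the surrogates*
$$\bar p^{\,l}=\mathbb E[p^l\mid M,\theta_l,\dots,\theta_L]$$
*satisfy $(\hat g,P(p)^\top v)=(\hat g,P(\bar p)^\top v)+o_P(1)$ and*
$$\cos^2(\hat g,g)\le\exp\Big(-\frac1{1+\gamma^2}\sum_{l=1}^L|p^l-\bar p^{\,l}|^2\Big)+o_P(1).\tag{2}$$

A useful algorithm must therefore know most derivative vectors accurately at the time it visits their blocks.

### 5.3. Memory Cost of Accurate Derivatives

Accurate derivatives reveal the input of a block, up to sign.

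**Lemma 5.4.** *For each $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for fixed $z\in\mathbb S$, w.h.p. every $z'\in\mathbb S$ with $|\sigma'(Wz')-\sigma'(Wz)|\le2\varepsilon$ satisfies $\min_\pm|z'\pm z|\le\delta$.*

That input is the output of the preceding block, which the backward pass has not yet read. It carries about $dR^*$ bits of evidence about that block's weights.

**Lemma 5.5.** *Let $\gamma\le1$. For each $\tau>0$ there are $\delta\in(0,1)$ and functions $\Lambda_\theta:\mathbb S\to[0,\infty)$ such that:*

1. *$\mathbb E_\theta\Lambda_\theta(u)=1$ for every $u\in\mathbb S$.*
2. *For fixed $z\in\mathbb S$, w.h.p. $\Lambda_\theta(u)\ge2^{d(R^*-\tau)}$ for all $u\in\mathbb S$ with $|u-f_\theta(z)|\le2\delta$.*

The evidence from different blocks multiplies, and it can only come from the saved bits. This gives part 1 of Theorem 4.1.

## 6. Memory-Sharing Backpropagation

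### 6.1. Memory-Sharing Residual Branches

The condition of Yang et al. asks that a Jacobian be determined by the layer's output and a small auxiliary variable. SiLU alone fails it. The whole residual map satisfies a finite-precision version, whatever the branch contains.

**Theorem 6.1.** *Let $\phi:\mathbb R^d\to\mathbb R^m$ and $b\in\mathbb R^d$ be arbitrary. Let $V$ have i.i.d. centered Gaussian entries of any variance, and let $\zeta$ be independent and uniform on $[0,1)^d$. On the grid $h\mathbb Z^d$, define the stochastically rounded residual map*
$$H(q)=q+h\big\lfloor (V\phi(q)+b)/h+\zeta\big\rfloor .$$
*For every $d$, $m$ and every grid point $q$ with $|q|\le r$,*
$$\mathbb E\,\#\{q'\ne q:\ |q'|\le r,\ H(q')=H(q)\}\le\sqrt{d/\pi}\,\Big(1+\ln\big(d(1+2r/h)\big)\Big).$$

It therefore suffices to store the index of $q$ among the preimages of $H(q)$. For $d=4096$ and $r/h=2^{15}$, this takes fewer than 11 bits on average for the entire vector.

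The features $\phi$ may include pre-normalization, SwiGLU, or attention over earlier tokens. For causal attention, decode the tokens from left to right and apply the theorem to each. A pre-norm causal transformer with independent Gaussian output projections is thus reversible with logarithmically many bits per token and branch, at any context length.

Finding the preimages may require exhaustive search. When $\Gamma<1$, a different grid permits fast inversion. This condition is weaker than the usual contraction condition $\Gamma\|V\|\|W\|<1$, since $\|V\|\|W\|\to4.5$ for $\mu=4$.

Split the coordinates into groups $I_1,\dots,I_K$ of nearly equal size, and give $I_k$ the mesh $h_k=2^{-k}h$. Let $[\cdot]$ round to the nearest point of this grid, and put $H(q)=q+[F_\theta(q)]$. The graded meshes are inspired by the power allocation in sparse superposition codes (Joseph & Barron, 2014).

> **Algorithm 1: Graded inversion of $y=H(q)$**
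>
> Start from $\hat q=0$. For $k=1,\dots,K$:
>
> 1. Repeat the update $\hat q\leftarrow y-F_\theta(\hat q)$ on the groups $I_k,\dots,I_K$. Use $C\log(K/h)$ repetitions for $k=1$ and $C$ repetitions afterwards.
> 2. On $I_k$, set $\hat q\leftarrow y-[F_\theta(\hat q)]+h_kn$, where the integer correction $n$ is read from memory.
>
> The forward pass runs the same procedure and saves the corrections that make $\hat q=q$ on each $I_k$.

**Theorem 6.2.** *Let $\Gamma<1$, $K\ge2$ and $h\in(0,1)$. For a fixed grid point with $\frac12\le|q|\le2$, Algorithm 1 recovers $q$ exactly with $C(K+\log(1/h))$ evaluations of $F_\theta$. W.h.p. its corrections occupy at most $CdK^{-1/3}\log K$ bits.*

### 6.2. Memory-Sharing Normalization

It remains to divide by $|y|\approx s$ reversibly. Following Maclaurin et al. (2015), keep one nonnegative integer $\Pi$ as a tape, initially zero. To multiply an integer coordinate $n$ by $k_0/k_1$, where $k_1\ge k_0\ge1$, set
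$$t=k_0n+(\Pi\bmod k_0),\qquad n\leftarrow\lfloor t/k_1\rfloor,\qquad \Pi\leftarrow k_1\lfloor\Pi/k_0\rfloor+(t\bmod k_1).\tag{3}$$
Exchanging $k_0$ and $k_1$ undoes this step. The new coordinate is within one of $nk_0/k_1$, and the new tape is at most $(k_1/k_0)\Pi+k_1$. The tape therefore grows by about $\log_2s$ bits per coordinate and block.

## 7. Numerical Illustration

We report no experiments. The values below are one-dimensional Gaussian integrals.

The feed-forward blocks of BERT-base have $d=768$, $m=3072$, initial weight deviation $0.02$, and zero bias. This corresponds to $\sigma(t)\approx1.109\,\mathrm{GELU}(0.554\,t)$. Then $\Gamma\approx0.69$, $\gamma^2\approx0.140$ and $s^2\approx1.131$, so all three parts of Theorem 4.1 apply.

| Method (frozen linear layers, 16-bit storage) | Bits per residual coordinate per block |
|---|---|
| Regular BP | 80 |
| ReGELU2 and one stored normalized vector | 24 |
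| Checkpoint at every block | 16 |
| **Threshold $R^*$** | **0.089** |

The last row is a large-depth rate and omits the working vectors. Here $\chi\approx1.008$, so for the unrounded network our bounds place the threshold between about $0.089$ and $0.094$.

## 8. Conclusion

For the networks studied here, the activation memory of BP equals, to leading order, the information destroyed by normalization. Memory sharing attains this amount, and no approximation of the gradient improves on it.

The lower bound concerns one token, feed-forward blocks and Gaussian weights, with the width taken large before the depth. It does not cover pretrained weights, and its constant $c$ may be small. The matching algorithms spend extra computation inside each block. The exact threshold remains open for $\gamma>1$, and for unrounded networks with $\chi>1$.

---

## A. Basic Facts

**F1.** The operator norms of $W$ and $V$ have bounded moments of every order. They are at most $C$ outside an event of exponentially small probability.

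**F2.** For fixed $z\in\mathbb S$, we have $Wz\sim\mathcal N(0,I_m)$. Given $W$, the coordinates of $F_\theta(z)$ are i.i.d. $\mathcal N(0,|\sigma(Wz)|^2+\beta^2)$. Hence $|\sigma'(Wz)|\to\gamma$ and $|z+F_\theta(z)|\to s$ in probability.

All our estimates for a fixed input have failure probabilities that are uniform in that input. They apply along a forward pass because $z^{l-1}$ is independent of $\theta_l$.

**F3.** By A2, $\sigma'$ has finitely many strictly monotone pieces, so $\sigma'(G)$ has no atoms. Let $\mathcal T$ be the finite set consisting of the critical values of $\sigma'$ and its limits at $\pm\infty$. If $\operatorname{dist}(t,\mathcal T)\ge\alpha$ and $r\le\alpha/2$, then
$$\operatorname{Leb}\{u\in\mathbb R:|\sigma'(u)-t|\le r\}\le C_\alpha r .$$
Indeed, the set where $\operatorname{dist}(\sigma',\mathcal T)\ge\alpha/2$ is compact, and $|\sigma''|$ is bounded below on it.

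## B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 5.1

For deterministic $a,a'$, we have $\mathbb E\,A_l(a^l)^\top A_l(a'^l)=(1+(a^l,a'^l))I$. Integrating out $\theta_L,\dots,\theta_1$ in turn shows that the product in (1) is the mean of the left side.

Restrict to the convex set on which all weight matrices have norm at most $C$. There the left side is bounded, and it is $O(1/d)$-Lipschitz in the underlying standard Gaussian entries. Take a bounded extension with the same Lipschitz constant. By F1, its mean differs from the product by $o(1)$.

Gaussian concentration bounds the probability of a deviation $t$ by $2e^{-c't^2d^2}$, with $c'>0$ independent of $d$. Both sides of (1) are $O(1)$-Lipschitz in $(a,a')$ for the sup norm, and a $t$-net for this norm has $e^{O(d)}$ points. A union bound proves (1).

Given $(a,a',\theta)$, the quadratic form $(P(a)^\top v,P(a')^\top v)$ has the left side of (1) as its mean. W.h.p. its variance is $O(1/d)$. This proves the second claim.

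Finally, with $y=z^{l-1}+F_{\theta_l}(z^{l-1})$,
$$Df_{\theta_l}(z^{l-1})=|y|^{-1}\big(I-yy^\top/\|y\|^2\big)A_l(p^l).$$
By F2, $s^L$ times the product of these Jacobians differs from $P(p)$ by a matrix of norm $o_P(1)$ plus a matrix of rank at most $L$ and bounded norm. The difference has Frobenius norm $o_P(\sqrt d)$ and is independent of $v$. This proves the last claim. ∎

The same proof applies to any consecutive range of blocks.

### B.2. Proof of Corollary 5.2

By Lemma 5.1, $\cos^2(\hat g,g)=\prod_l(1-e_l)+o_P(1)$, where
$$e_l=\min_t\frac{(1-t)^2+|p^l-ta^l|^2}{1+|p^l|^2},\qquad \frac{|p^l-a^l|^2}{(1+\Gamma^2)^2}\le e_l\le|p^l-a^l|^2 .$$
Quantizing with mesh a small multiple of $L^{-1/2}$ gives the upper bound.

Conversely, cosine at least $\rho$ forces $\sum_l|p^l-a^l|^2\le C_\rho$, outside an event of vanishing probability. Fix a small $\tau>0$. By Markov's inequality, all but a fraction $\tau$ of the entries of $a$ are then within $\sqrt{C_\rho/(\tau L)}$ of those of $p$.

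The $mL$ entries of $p$ are i.i.d. copies of $\sigma'(G)$. W.h.p. all but a fraction $\tau$ of them stay a fixed distance from $\mathcal T$. For large $L$, F3 shows that a given codeword meets both conditions with probability at most $2^{mL}(C_{\rho,\tau}/\sqrt L)^{(1-2\tau)mL}$. A union bound gives $r\ge(\frac12-\tau)\log_2L-C'_{\rho,\tau}$. ∎

### B.3. Proof of Theorem 5.3

In this proof $C$ may also depend on $L$ and on the bound for $B/d$. Information is measured in nats.

**Step 1: weakly correlated posteriors.** We use the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Let $M_0$ be the memory just before $v$ is read. Obtain $M_{r+1}$ from $M_r$ by appending a fresh uniform index $i\in\{1,\dots,m\}$ and, for each $l$, a fresh random sign with mean $p^l_i/\Gamma$.

Let $\Omega_{l,r}$ be the covariance of $p^l$ given $(M_r,\theta_{\ge l})$. Linear regression on the new sign reduces the variance of $p^l_j$ by at least $(\Omega_{l,r})_{ij}^2/\Gamma^2$. Hence
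$$\mathbb E\operatorname{tr}\Omega_{l,r}-\mathbb E\operatorname{tr}\Omega_{l,r+1}\ge\frac{\mathbb E\|\Omega_{l,r}\|_F^2}{m\Gamma^2}.$$
Each trace is at most $m\Gamma^2$. Summing over $l$ and $r\le\sqrt d$, we find one such $r$ with
$$\mathbb E\|\Omega_{l,r}\|_F^2\le Cd^{3/2}\quad\text{for all }l.\tag{4}$$
Set $M=M_r$. It has at most $2^{B+o(d)}$ values.

**Step 2: one block at a time.** Telescoping gives $(\hat g,(P(p)-P(\bar p))^\top v)=\sum_lX_l$, where
$$X_l=\tfrac1d\langle W_l\xi,\ \Delta\odot Tv\rangle,\qquad \Delta=p^l-\bar p^{\,l},$$
$$\xi=A_{l-1}(p^{l-1})\cdots A_1(p^1)\hat g,\qquad T=V_l^\top A_{l+1}(\bar p^{\,l+1})^\top\cdots A_L(\bar p^{\,L})^\top .$$
Fix $l$. Put $Y=(M,\theta_{\ge l})$ and $U=\theta_{<l}$, and let $S$ be the memory after the second read of $\theta_l$. The dependence structure is as follows.

- $T$ is a function of $Y$.
- $S$ is a function of $(Y,v)$.
- $\xi$ is a function of $(S,U)$.
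- $\Delta$ is a function of $(Y,U)$. Given $Y$, it has mean zero and covariance $\Omega=\Omega_{l,r}$.

By F1, $\|T\|$ and $|\xi|$ have bounded moments. We will show that $\mathbb E|X_l|\to0$.

**Step 3: resampling both ends.** Fix $k\ge2$. Given $Y$, draw $U^1,\dots,U^k$ independently from the conditional law of $U$. Also draw independent copies $v^1,\dots,v^k$ of $v$. Each triple $(Y,U^j,v^i)$ has the law of $(Y,U,v)$, and defines $S^i,\Delta^j,\xi^{ij},X^{ij}$. Put
$$y^i=Tv^i,\qquad \omega^{ij}=\Delta^j\odot y^i,\qquad Q=\sum_{i,j}\operatorname{sign}(X^{ij})\,\omega^{ij}(\xi^{ij})^\top .$$
Then
$$\mathbb E\langle W_l,Q\rangle_F=k^2d\,\mathbb E|X_l|.\tag{5}$$

The vectors $\omega^{ij}$ are nearly orthogonal. For $i\ne i'$, averaging over $v^i,v^{i'}$ gives
$$\mathbb E\langle\omega^{ij},\omega^{i'j'}\rangle^2=\mathbb E\|T^\top\mathrm{diag}(\Delta^j\odot\Delta^{j'})T\|_F^2\le Cd .$$
For $j\ne j'$, averaging first over $U^j,U^{j'}$ gives
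$$\mathbb E\langle\omega^{ij},\omega^{ij'}\rangle^2=\mathbb E\sum_{t,t'}(y^i_t)^2(y^i_{t'})^2\Omega_{tt'}^2\le3\,\mathbb E\|T\|^4\|\Omega\|_F^2=o(d^2).$$
The last step uses Cauchy–Schwarz, (4), and $\|\Omega\|_F\le m\Gamma^2$. Expanding $\|Q\|_F^2$ and applying Cauchy–Schwarz to the off-diagonal terms, we obtain
$$\mathbb E\|Q\|_F^2\le Ck^2d^2+o(d^2).$$

Round the entries of each $\Delta^j$ and $y^i$ to multiples of $1/k$, leaving the signs and the $\xi^{ij}$ unchanged. Call the resulting matrix $\tilde Q$. The difference $Q-\tilde Q$ is a sum of $k^2$ rank-one matrices, each of norm at most $Cd/k$ in $L^2$. So, for large $d$,
$$\mathbb E\|\tilde Q\|_F^2\le Ck^2d^2,\qquad \mathbb E|\langle W_l,Q-\tilde Q\rangle_F|\le Ckd.\tag{6}$$

**Step 4: $\tilde Q$ carries little information about $W_l$.** Since $U$ is independent of $\theta_{\ge l}$, we have $I(Y;U)\le H(M)\le Cd$. Conditional independence of the copies gives
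$$I(W_l;U^1,\dots,U^k)\le I(Y;U^1,\dots,U^k)\le k\,I(Y;U)\le Ckd.$$
The matrix $\tilde Q$ is determined by the $U^j$, the $k$ states $S^i$, the $2k$ rounded vectors, and the $k^2$ signs. Each rounded vector has bounded mean square, and hence entropy at most $m\ln(Ck)$. Therefore
$$I(W_l;\tilde Q)\le Ckd\ln k$$
for large $d$.

A law with mean $u$ has relative entropy at least $d\|u\|^2/2$ with respect to $\mathcal N(0,I/d)$. As in Russo & Zou (2016), this bounds the correlation by the information:
$$\mathbb E\big\|\mathbb E[W_l\mid\tilde Q]\big\|_F^2\le\tfrac2dI(W_l;\tilde Q),\qquad\text{so}\qquad \mathbb E\langle W_l,\tilde Q\rangle_F\le Ckd\sqrt{k\ln k}.$$
Together with (5) and (6), this gives $\limsup_d\mathbb E|X_l|\le C\sqrt{(\ln k)/k}$. Letting $k\to\infty$ proves the first claim.

**Step 5: the cosine.** By (4),
$$\mathbb E(\Delta,\bar p^{\,l})^2\le\Gamma^2\,\mathbb E\|\Omega\|_F/m\to0.$$
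Hence $|\bar p^{\,l}|^2=\gamma^2-|p^l-\bar p^{\,l}|^2+o_P(1)$. Rescale a nonzero $\hat g$ so that $|\hat g|=1$. The first claim, Cauchy–Schwarz and Lemma 5.1 give
$$\cos^2(\hat g,g)\le\prod_l\frac{1+|\bar p^{\,l}|^2}{1+\gamma^2}+o_P(1).$$
This implies (2). ∎

### B.4. Proof of Lemma 5.4

Let $\varepsilon\le\delta/2$, and take an $\varepsilon$-net of $\mathbb S$ with at most $(3/\varepsilon)^d$ points. On the event $\|W\|\le C$, a counterexample $z'$ yields a net point $u$ with $\min_\pm|u\pm z|\ge\delta/2$ and $|\sigma'(Wu)-\sigma'(Wz)|\le C\varepsilon$. By Markov's inequality, these two derivative vectors differ by at most $3C\varepsilon$ in at least $7m/8$ coordinates.

Choose $\alpha>0$ so that w.h.p. at least $7m/8$ coordinates of $\sigma'(Wz)$ are at distance at least $\alpha$ from $\mathcal T$. At least $3m/4$ coordinates then have both properties.

Given $Wz$, the coordinates of $Wu$ are independent Gaussians of variance $1-(u,z)^2\ge\delta^2/8$. By F3 and a union bound, the probability that such a net point exists is at most
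$$(3/\varepsilon)^d\,2^m(C_\delta\varepsilon)^{3m/4}.$$
Since $m\ge2d$, this tends to zero when $\varepsilon$ is small. ∎

### B.5. Proof of Lemma 5.5

Fix a small $\kappa>0$, and set $t=\kappa^3$ and $2\delta=\kappa^4$. With $\zeta\sim\mathcal N(0,I_d)$ and $u'$ uniform on $\mathbb S$, define
$$\Lambda_\theta(u)=\frac1{c_0}\,\mathbb E_\zeta\,e^{-\|u-f_\theta(\zeta)\|^2/2t^2},\qquad c_0=\mathbb E_{u'}\,e^{-\|u-u'\|^2/2t^2}.$$
By rotation invariance, $f_\theta(\zeta)$ is uniform on $\mathbb S$ when both $\theta$ and $\zeta$ are random. This proves part 1.

**The normalizing constant.** Monotonicity of surface area for convex sets gives $\mathbb P(|u-u'|\le r)\le r^{d-1}$. Let $r$ be random, with $dr^2/2t^2$ a standard exponential variable. By Stirling's formula,
$$c_0=\mathbb P(|u-u'|\le r)\le\mathbb E\,r^{d-1}=(t^2/e)^{d/2}e^{o(d)}.\tag{7}$$

**The residual map does not expand volume.** Let $D=\mathrm{diag}(\sigma'(Wz))$ and $A=I+VDW$. We claim that w.h.p.
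$$\ln\det(A^\top A+\kappa^2I)\le4\kappa d.\tag{8}$$
Let $E$ be an independent $d\times d$ matrix with i.i.d. $\mathcal N(0,\kappa/d)$ entries, and let $\varsigma_i$ be the singular values of $A$. Rotate $A$ to diagonal form and expand in principal minors of $E$. Distinct principal minors are orthogonal, by the sign symmetry of the rows. Thus
$$\mathbb E_E\det(A+E)^2=\sum_{J\subseteq\{1,\dots,d\}}(\#J)!\,(\kappa/d)^{\#J}\prod_{i\notin J}\varsigma_i^2\ \ge\ e^{-\kappa d}\det(A^\top A+\kappa^2I),$$
where we used $j!\ge(\kappa d)^je^{-\kappa d}$.

Given $W$, the rows of $VDW+E$ are i.i.d. centered Gaussians with covariance $\Xi=W^\top D^2W/m+\kappa I/d$. Its trace tends in probability to $\gamma^2+\kappa\le1+\kappa$. The same expansion and Hadamard's inequality give, w.h.p.,
$$\mathbb E[\det(A+E)^2\mid W]=\sum_J(\#J)!\det\Xi_{JJ}\le\sum_{j=0}^d(\operatorname{tr}\Xi)^j\le(d+1)e^{2\kappa d}.$$
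Markov's inequality now proves (8).

**A set of nearby inputs.** Fix $\theta$ satisfying (8) and the conclusions of F1 and F2. Let
$$\nu\sim\mathcal N(0,\Sigma),\qquad\Sigma=t^2s^2(A^\top A+\kappa^2I)^{-1},$$
so that $\|\Sigma\|\le s^2\kappa^4$. Put $y=z+F_\theta(z)$ and $y'=z+\nu+F_\theta(z+\nu)$. By Taylor's theorem, $y'-y=A\nu+V\varrho$ with $|\varrho_i|\le C(W\nu)_i^2$. Gaussian moment bounds and the Lipschitz bound on $F_\theta$ give
$$\mathbb E|A\nu|^2\le t^2s^2,\qquad\mathbb E|V\varrho|^2\le C\kappa^8,\qquad\mathbb E|y'-y|^4\le C\kappa^8 .$$
The Dunkl–Williams inequality states that $|N(y')-N(y)|\le2|y'-y|/(|y|+|y'|)$. It implies $|N(y')-N(y)|\le\rho+\rho^2$ for $\rho=|y'-y|/|y|$. Since $|y|=s+o(1)$, every $u$ within $2\delta$ of $f_\theta(z)$ satisfies
$$\mathbb E|u-f_\theta(z+\nu)|^2\le t^2(1+C\kappa).$$

Change measure from $\zeta$ to $z+\nu$ in the definition of $\Lambda_\theta$, and apply Jensen's inequality. Since $\|z\|^2=d$, the relative entropy of $z+\nu$ with respect to $\zeta$ is $\frac12(\operatorname{tr}\Sigma-\ln\det\Sigma)$. Hence
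$$\ln\Lambda_\theta(u)\ge-\ln c_0-\tfrac d2(1+C\kappa)-\tfrac12\operatorname{tr}\Sigma+d\ln(ts)-\tfrac12\ln\det(A^\top A+\kappa^2I).$$
By (7) and (8), this is at least $d\ln s-C\kappa d$ for large $d$. Choosing $\kappa$ small proves part 2. ∎

### B.6. Proof of Theorem 4.1, Part 1

By fixing the best seed for each $d$, we may assume that the algorithm is deterministic. Choose $\tau>0$ with $R<R^*-\tau$. Take $\delta$ and $\Lambda$ from Lemma 5.5, take $\varepsilon$ from Lemma 5.4, and set $\eta_0=\delta$. None of these depends on $L$. Let $M$ and $\bar p$ be as in Theorem 5.3.

For each possible value $j$ of $M$ and each $1\le l<L$, let $u^l_j$ be a measurable minimizer over $\mathbb S$ of
$$u\mapsto\big|\sigma'(W_{l+1}u)-\bar p^{\,l+1}(j,\theta_{>l})\big| .$$
This vector depends only on $j$ and $\theta_{>l}$. Define
$$Z_j=\prod_{l=1}^{L-1}\frac{1+\Lambda_{\theta_l}(u_j^l)+\Lambda_{\theta_l}(-u_j^l)}3 .$$
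Integrating out $\theta_1,\theta_2,\dots$ in turn gives $\mathbb EZ_j=1$. By Markov's inequality, w.h.p.
$$Z_M\le\sum_jZ_j\le2^{B+o(d)}.\tag{9}$$

Call $l$ accurate if $|p^{l+1}-\bar p^{\,l+1}|\le\varepsilon$. For such $l$, we have $|\sigma'(W_{l+1}u^l_M)-p^{l+1}|\le2\varepsilon$. By Lemma 5.4, one of $\pm u^l_M$ is within $\delta$ of $z^l$. On a faithful run, it is within $2\delta$ of $f_{\theta_l}(z^{l-1})$.

If $n$ indices are accurate, Lemma 5.5 therefore gives $Z_M\ge3^{-L}2^{nd(R^*-\tau)}$. Comparing with (9),
$$n\le\frac{R}{R^*-\tau}\,L+o(1).$$
For $L\ge L_0$, a fixed positive fraction of the blocks thus have $|p^l-\bar p^{\,l}|>\varepsilon$. Inequality (2) completes the proof. ∎

### B.7. Proof of Proposition 4.3

Here $C$ may depend on $w$. We adapt three steps.

In B.3, let $l_0$ be the first index of the group containing $l$. Define $\bar p^{\,l}$ and $\Omega_{l,r}$ by conditioning on $\theta_{\ge l_0}$. Put $Y=(M,\theta_{\ge l_0})$ and $U=\theta_{<l_0}$, and let $S$ be the memory after the group is read. The only new dependence is that of $\xi$ on $\theta_{l_0},\dots,\theta_{l-1}$. These blocks are independent of $W_l$ and belong to $Y$, so
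$$I(W_l;\theta_{l_0},\dots,\theta_{l-1},U^1,\dots,U^k)\le I(Y;U^1,\dots,U^k).$$
Inequality (2) follows as before.

In B.5, replace $f_\theta$ by $N\circ\psi_w\circ\dots\circ\psi_1$, where $\psi_i(z)=(z+F_{\theta_i}(z))/s$. Starting from $z\in\mathbb S$, the intermediate points have norm $1+o_P(1)$, so (8) holds for each $A_i=sD\psi_i$. For $P=A_w\cdots A_1$, submultiplicativity of the Frobenius norm on exterior powers gives
$$\det(P^\top P+\kappa^{2w}I)=\sum_j\kappa^{2w(d-j)}\|\wedge^jP\|_F^2\le\prod_i\det(A_i^\top A_i+\kappa^2I)\le e^{4w\kappa d}.$$
Take $t=\kappa^{2w+1}$, $2\delta=\kappa t$ and $\Sigma=t^2s^{2w}(P^\top P+\kappa^{2w}I)^{-1}$, so that $\|\Sigma\|\le C\kappa t$. Each $\psi_i$ is $C$-Lipschitz, and the linear part of the perturbation stays Gaussian with covariance of norm at most $C\|\Sigma\|$. By induction on $i$, the Taylor remainder is at most $C\kappa t$ in $L^2$. The last calculation of B.5 now gives $\ln\Lambda\ge wd\ln s-C\kappa d$.

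In B.6, use one factor for each group except the last, and obtain $u$ from the first block of the next group. A faithful run ends a group within $C\eta_0+o_P(1)$ of $N(\psi_w\circ\dots\circ\psi_1(z))$, where $z$ is the group's input. Taking $\eta_0$ small, we conclude that a fixed fraction of the groups begin with a block whose error $|p^l-\bar p^{\,l}|$ exceeds $\varepsilon$. ∎

## C. Proofs of the Upper Bounds

### C.1. Proof of Theorem 6.1

Fix $q'\ne q$, and put $n=(q'-q)/h$ and $u=V(\phi(q)-\phi(q'))/h$. Averaging over $\zeta$ with $V$ fixed, the collision $H(q')=H(q)$ has probability
$$k(n\mid u)=\prod_i(1-|n_i-u_i|)_+ .$$
This is the probability that stochastic rounding of $u$ gives $n$. The vector $u$ is $\mathcal N(0,tI)$ for some $t\ge0$ depending on $q'$. If $t=0$, there is no collision. Otherwise its density is at most
$$\rho(u)=\sup_{t>0}(2\pi t)^{-d/2}e^{-\|u\|^2/2t}=(2\pi e\|u\|^2/d)^{-d/2}.$$
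This envelope does not depend on $q'$ or $\phi$. Bounding a family by its maximum likelihood in this way is Shtarkov's device from universal coding.

The expected number of collisions is therefore at most $\int\rho(u)\sum_nk(n\mid u)\,du$, where the sum runs over $0<\|n\|\le2r\sqrt d/h$. The sum is at most $\min(1,\|u\|_1)\le\min(1,\sqrt d\|u\|)$. It vanishes for $\|u\|>r_1=\sqrt d(1+2r/h)$. In polar coordinates, the integral is at most
$$\frac{2(d/2e)^{d/2}}{(d/2-1)!}\int_0^{r_1}\min(1,\sqrt d\,t)\,\frac{\mathrm dt}t\le\sqrt{d/\pi}\,\big(1+\ln(\sqrt d\,r_1)\big).$$
The last step uses Stirling's bound $(x-1)!\ge\sqrt{2\pi/x}\,(x/e)^x$. ∎

### C.2. Proof of Theorem 6.2

Recovery is exact by the definition of the corrections. We bound their size.

The procedure applies $W$ and $V$ to a bounded number of vectors, starting with the evaluation of $F_\theta(q)$. Each vector is determined by $q$, $b$ and earlier products. Orthonormalize the vectors sent to each matrix in the order they occur. By Gaussian conditioning, as in Bolthausen (2014), the images of these orthonormal vectors are independent Gaussian vectors.

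Consequently, on the respective spans,
$$\|Wu\|^2\le(1+o_P(1))\tfrac md\|u\|^2,\qquad\|(Vu)_{I_k}\|^2\le(1+o_P(1))\tfrac d{Km}\|u\|^2 .$$
Put $\lambda=(1+\Gamma)/2<1$. W.h.p., for every queried $\hat q$ and every $k$,
$$\|(F_\theta(\hat q)-F_\theta(q))_{I_k}\|^2\le\lambda^2\|\hat q-q\|^2/K.\tag{10}$$

In stage $k$ the earlier groups are exact. On the remaining groups, the updated error is $[F_\theta(q)]-F_\theta(\hat q)$. Since $\sum_{j\ge k}h_j^2/4\le h_k^2/3$, inequality (10) gives
$$|\hat q_{\rm new}-q|\le\lambda|\hat q-q|+h_k/\sqrt{2K}.$$
The error therefore falls below $h_k/((1-\lambda)\sqrt K)$ in the stated number of steps. For $k=1$ it starts at most at $2$, and for later $k$ it starts at most at twice this target.

At the end of the stage, let $u_i=(F_\theta(\hat q)-F_\theta(q))_i/h_k$ for $i\in I_k$. By (10), the average of $u_i^2$ is at most $C/K$. The correction is $n_i=([F_\theta(\hat q)]-[F_\theta(q)])_i/h_k$.

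Put $t=K^{-1/3}$, and call $i$ marginal if $F_\theta(q)_i/h_k$ is within $t$ of a half-integer. Given $W$, the $F_\theta(q)_i$ are i.i.d. Gaussians whose variance is w.h.p. bounded below. So w.h.p. at most a fraction $Ct$ of the indices are marginal. We also have
$$|n_i|\le\mathbf 1\{i\text{ marginal}\}+(1+|u_i|)\mathbf 1\{|u_i|>t\}\le\mathbf 1\{i\text{ marginal}\}+2u_i^2/t^2 .$$
The corrections thus have total $\ell_1$ norm at most $CdK^{-1/3}$. Encode the nonzero values, and the gaps between them, by prefix codes of logarithmic length. By concavity of the logarithm, this takes at most $CdK^{-1/3}\log K$ bits. ∎

### C.3. Proof of Theorem 4.1, Parts 2 and 3

Let $h$ be a sufficiently small constant multiple of $\eta$. For part 2, use the grid and the map $H$ of Theorem 6.1 with $r=2$, drawing each block's $\zeta$ from the seed. For part 3, use those of Theorem 6.2.

**Forward pass.** Round $x$ to a grid point $q^0$. In block $l$, compute $y=H(q^{l-1})$ and save the bits that invert $H$. Put $k_0=\lceil1/h\rceil$ and $k_1=\lceil k_0|y|\rceil$, and save $k_1$. Apply (3) to each coordinate of $y$, measured in units of its mesh. Call the result $q^l$, and output $z^l=N(q^l)$. If a size bound below fails, the algorithm gives up and produces arbitrary outputs.

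Suppose inductively that $|q^{l-1}-z^{l-1}|\le2h$. By F1 and F2, w.h.p. $y$ is within $Ch$ of $z^{l-1}+F_{\theta_l}(z^{l-1})$, and $1\le k_1/k_0\le s+Ch$. Then
$$|q^l-N(y)|\le|q^l-yk_0/k_1|+1/k_1\le2h.$$
This continues the induction and shows that the run is $\eta$-faithful.

**Memory.** After at most $dL$ applications of (3), the tape has at most $dL\log_2(s+Ch)+O(\log d)$ bits. The current grid point takes $d\log_2(1/h)+Cd$ bits, and at most $dK$ more on the graded grid.

In part 2, Theorem 6.1 and Markov's inequality show that w.h.p. each preimage index takes $O(\log d)$ bits. In part 3, Theorem 6.2 bounds the corrections by $CdK^{-1/3}\log K$ bits per block.

**Backward pass.** In block $l$, undo (3) in reverse coordinate order and then invert $H$. This recovers $q^{l-1}$ and $z^{l-1}$ exactly, so the exact Jacobian $J_l=Df_{\theta_l}(z^{l-1})$ is available.

Propagate the gradient with these Jacobians. At level $l$, round it stochastically to the mesh $\kappa\chi^{(L-l)/2}$, where $\kappa=\varepsilon/(4L)$. By B.1,
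$$\tfrac1d\|J_l\cdots J_{j+1}\|_F^2=\chi^{l-j}+o_P(1),\qquad|g^j|^2=\chi^{L-j}+o_P(1).$$
Given the weights, the forward pass and the earlier roundings, each rounding error has independent, centered, bounded coordinates. The normalized squared norm of its image at level $j$ thus has mean at most $\kappa^2\chi^{L-j}+o_P(1)$ and variance $O(1/d)$.

Summing at most $L+1$ such errors gives relative error at most $\varepsilon$ w.h.p. The rounded gradient takes at most $d\log_2(C/\kappa)$ bits. Adding the memory terms proves both parts. ∎

### C.4. Proof of Corollary 4.2

Let $z,z'\in\mathbb S$, and let $G,G'$ be standard normal with correlation $\rho=(z,z')$. With $\sigma_k$ the normalized Hermite coefficients of $\sigma$,
$$\mathbb E(\sigma(G)-\sigma(G'))^2=2\sum_k\sigma_k^2(1-\rho^k)\le2(1-\rho)\sum_kk\sigma_k^2=\gamma^2|z-z'|^2 .$$
Conditioning on $W$ as in F2 then gives $|f_\theta(z)-f_\theta(z')|^2\le\chi|z-z'|^2+o_P(1)$.

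Let $z_*^l,p_*^l,g_*$ belong to the unrounded network, and put $\chi_+=\max(1,\chi)$. For the $\eta$-faithful run of C.3, induction yields
$$|z^l-z_*^l|\le L\eta\chi_+^{L/2}+o_P(1).$$
By F1 and A2, the same bound holds for $|p^l-p^l_*|$ up to a factor $C$. Since $(p^l,p^l_*)=\gamma^2-\frac12|p^l-p_*^l|^2+o_P(1)$, Lemma 5.1 gives
$$\frac{|g-g_*|^2}{|g_*|^2}\le\sum_l|p^l-p^l_*|^2+o_P(1)\le CL^3\eta^2\chi_+^L+o_P(1).$$

Apply part 2 of Theorem 4.1 with accuracy $\varepsilon/3$, taking $\eta$ to be a small constant multiple of $\varepsilon L^{-2}\chi_+^{-L/2}$. The term $d\log_2(1/\eta)$ adds $\frac12\log_2\chi_+$ to the rate, and $s^2\chi_+=\max\{s^2,1+\gamma^2\}$. The matching lower bound for $\chi\le1$ is part 1, applied to the unrounded activations. ∎
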